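# Resilient Clustering under Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection to $O(\log k)$ dimensions approximately preserves the $k$-median and $k$-means cost of every clustering. We ask how many dimensions are needed to preserve the clustering itself. An algorithm is run with the same seed on a point set and on its projection, and all but a $\gamma$ fraction of the points should receive the same center. For constant-factor approximation, we show that the answer is $\Theta(\log^2 k/\gamma^2)$. Our algorithm opens exactly $k$ centers and makes no separation assumption. Its guarantees are independent of the number of points, the dimension and the aspect ratio. The matching lower bound holds even if a quarter of the points may be opened as centers.

## 1. Introduction

High-dimensional data is often clustered after a random projection. The usual justification concerns the objective: $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserve the cost of every partition into $k$ clusters within a factor $1+\varepsilon$ (Makarychev et al., 2019). This does not say that the computed clusters stay the same. Two users holding different projections of one dataset may obtain equally good but unrelated solutions.

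Bateni et al. (2026) use this gap between values and outcomes to motivate resilient coresets, and list random projections among the transformations of interest. Following Ahmadian et al. (2024), they consider *$\xi$-close* inputs, in which every distance is preserved within a factor $1\pm\xi$. A projection of $n$ points generally needs $\Omega(\log n)$ dimensions to be $\xi$-close, so this model does not reach the dimensions at which costs are already preserved. This leaves a basic question:

> How many dimensions must a random projection keep so that a good clustering algorithm returns the same answer?

**Our Contributions.** We answer this question up to constant factors for $k$-median and $k$-means.

**(1) Algorithm.** We give a polynomial-time algorithm that opens exactly $k$ centers and is an $O(1)$-approximation with probability $0.99$. Under a Gaussian projection to $m$ dimensions, each point changes its center with probability $O(\log k/\sqrt m)$ (Theorem 3.1).

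**(2) Hardness.** For large $k$, every constant-factor algorithm changes an $\Omega(\min\{1,\log k/\sqrt m\})$ fraction of the assignments on some input. This holds even with $n/4$ centers and unbounded computation (Theorem 4.1).

Thus costs need $O(\log k)$ dimensions, while assignments need $\Theta(\log^2 k)$. The second logarithm comes from the assignment alone, since our *set of centers* is already preserved in $O(\log k/\gamma^2)$ dimensions.

The same algorithm is $O(\xi\log k)$-resilient in the original model, in every metric space (Corollary 3.11). The guarantees in the two papers above are bi-criteria, and the coreset of Bateni et al. has size exponential in the dimension. Our approximation constant is not optimized, and we do not determine the dimension needed for ratios close to one.

**Overview and intuition.** Greedy methods are hard to make resilient because one changed decision affects later ones. We instead score all points at once and keep the top $k$. The points arrive at shared random times. The base score of a point is its connection cost to the nearest earlier point, divided by its arrival time. The first point of an isolated cluster of size $N$ arrives at time about $1/N$, so its score estimates the cost of leaving that cluster without a center. Two correction factors turn this rule into a constant-factor approximation.

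A projection to few dimensions distorts some distances badly. However, points that arrive early tend to lie near the optimal centers. We show that all distances are preserved up to an additive slack that grows with arrival time, and that this slack barely affects high scores. Finally, each point picks a center by a soft minimum with exponent $O(\log k)$. This multiplies the typical distance error $1/\sqrt m$ by $\log k$.

For the lower bound, we give each point a private coordinate, which the projection turns into independent noise. A good clustering reveals $\Omega(\log k)$ bits about a typical point, and hypercontractivity shows that these bits are sensitive to the noise.

**Related work.** *Dimension reduction.* Cost preservation was studied by Boutsidis et al. (2010), Cohen et al. (2015), Becchetti et al. (2019) and Makarychev et al. (2019). As in Cohen et al., we split points into optimal centers and residuals. Wang et al. (2023) note that preservation of cluster membership is unresolved for projected $k$-means, and prove recovery for convex clustering of separated data.

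*Other notions of stability.* Replicable clustering (Esfandiari et al., 2023) compares independent samples from one distribution. Map-consistent clustering (Gadekar et al., 2026) gives the algorithm its previous output. Our two executions share only a seed.

*Techniques.* Our selection rule is related to online facility location (Meyerson, 2001) and to the density-peaks heuristic (Rodriguez & Laio, 2014). Its closest antecedents are An et al. (2015) and Czumaj et al. (2024), who also analyze chains of decreasing random labels. The latter obtain a bi-criteria algorithm for $k$-clustering. Fichtenberger et al. (2021) use the principle that most optimal clusters are isolated when centers are expensive to remove. Soft-max rules based on powers are studied by Epasto et al. (2020). Our lower bound combines the hypercontractive argument of Bogdanov & Mossel (2011) with the rotation argument of Kindler & O'Donnell (2012).

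**Outline of the paper.** Section 2 defines the model. Section 3 gives the algorithm and Section 4 the lower bound. Appendix A contains the deferred proofs.

## 2. Preliminaries

Let $P\subset\mathbb R^d$ be a set of $n$ points with unique identifiers, and let $2\le k<n$. Set $z=1$ for $k$-median and $z=2$ for $k$-means. Write $\mathrm{cost}(P,S)=\sum_{p\in P}\mathrm{dist}(p,S)^z$. Let $\mathrm{OPT}_j$ be its minimum over sets $S\subset\mathbb R^d$ of size $j$, and let $\mathrm{OPT}=\mathrm{OPT}_k>0$.

An algorithm returns an assignment $\phi:P\to P$, of cost $\sum_p\mathrm{dist}(p,\phi(p))^z$. Its centers are the points in the image of $\phi$. We compare assignments through identifiers:
$$\mathrm{dis}(\phi,\phi')=\tfrac1n\,|\{p:\phi(p)\ne\phi'(p)\}|.$$
This is half the normalized symmetric difference used by Bateni et al. (2026).

Throughout, $G$ is an $m\times d$ matrix of independent $N(0,1/m)$ entries, independent of the algorithm's seed. The points of $GP$ keep their identifiers and are almost surely distinct. Primes denote quantities computed on $GP$.

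**Definition 2.1.** An algorithm $\mathcal A$ is *$\gamma$-resilient under projection to $m$ dimensions* if $\mathbb E[\mathrm{dis}(\mathcal A(P),\mathcal A(GP))]\le\gamma$ for every $P$, where both executions use the same seed.

We use two known results.

**Fact 2.2** (Liaw et al., 2017, Theorem 1.4). *Let $T$ be a finite subset of the unit ball, and let $w(T)=\mathbb E\max_{x\in T}|\langle g,x\rangle|$ for a standard Gaussian vector $g$. For every $t\geq0$, with probability at least $1-e^{-t^2}$,*
$$\max_{x\in T}\big|\|Gx\|-\|x\|\big|=O\big((w(T)+t)/\sqrt m\big).$$

**Fact 2.3** (Hypercontractivity; Nelson, 1973). *Let $u,u'$ be standard Gaussian vectors with correlation $\rho\in[0,1]$, and let $\mu$ be Gaussian measure. For all measurable $F,F'$,*
$$\mathbb P[u\in F,\ u'\in F']\le(\mu(F)\mu(F'))^{1/(1+\rho)}.$$

## 3. Resilient Clustering Construction

Algorithm TOPSCORES has four steps. All its random variables are independent and are attached to identifiers, so the two executions share them.

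**Step 1: Base scores.** Each point $p$ has a rate-one Poisson process on $(0,\infty)$, whose events we call *rings*. Its first ring is its *arrival time* $\tau_p$. The first point to arrive is the *root*. The *parent* of any other point $p$ is its nearest earlier point, with ties broken by identifier. Let $D_p$ be the distance to the parent, with $D_p=\infty$ at the root. Define
$$a_p=D_p^z/\tau_p,\qquad K_\lambda=\{p:a_p>\lambda\}.$$

**Step 2: Corrections.** Let $n_p(r)$ count the rings during $(\tau_p,(k+1)\tau_p]$ of all points at distance less than $r$ from $p$, including $p$. Define
$$V_p=\sup\big(\{1\}\cup\{v\in[1,k]:n_p(D_p/v)\ge kv\}\big),\qquad W_p=\max\Big\{1,\ \sup_{\lambda>0}\frac{\mathrm{dist}(p,K_\lambda)^z}{\lambda\tau_p}\Big\},$$
with $V_p=W_p=1$ at the root. The *score* of $p$ is
$$s_p=a_p\min\{k,V_p^2W_p\}.$$
The factor $V_p$ protects a tight cluster whose first arrival is unusually late. The factor $W_p$ protects a point that is unusually far from points of higher base score.

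**Step 3: Centers.** Draw $N_p\ge1$ with $\mathbb P[N_p>x]=x^{-2}$, and call $s_pN_p$ the *priority* of $p$. Open the set $S$ of the $k$ points of highest priority. Let $\Lambda$ be the $(k+1)$-st highest priority. Since $s_pN_p\ge a_p$, we have $K_\Lambda\subseteq S$.

**Step 4: Assignment.** Let $\beta=2\lceil\log_2k\rceil$ and draw $X_c\sim\mathrm{Exp}(1)$ for each identifier $c$. Set
$$\phi(p)=\arg\min_{c\in S}X_c\,\mathrm{dist}(p,c)^\beta.$$

Ties in Steps 3 and 4 have probability zero. Only rings up to time $(k+1)\max_p\tau_p$ are needed, and the supremum in $W_p$ need only be evaluated at the finite base scores. Hence the expected running time is polynomial.

**Theorem 3.1.** *TOPSCORES opens exactly $k$ centers. For all $P$, $m\ge1$ and $\delta\in(0,1)$:*

*(a) with probability at least $1-\delta$, the cost of $\phi$ is $O(\delta^{-4})\,\mathrm{OPT}$;*

*(b) $\mathbb E|S\setminus S'|=O\big(k\sqrt{(\log k)/m}\big)$;*

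*(c) $\mathbb P[\phi(p)\ne\phi'(p)]=O(\log k/\sqrt m)$ for every $p\in P$.*

*In particular, $O(\log^2k/\gamma^2)$ dimensions suffice for $\gamma$-resilience.*

### 3.1. Analysis

**Approximation guarantee.** The next four lemmas hold in every metric space and are proved in Appendix A. Let $\mathcal F_p$ be the information consisting of $\tau_p$, the set of points that arrive before $p$, and all rings after $\tau_p$.

**Lemma 3.2.** $\mathbb E[W_p^2\mid\mathcal F_p]=O(1)$.

In a fixed clustering, call the first arrival of each cluster its *leader* and the other points *followers*.

**Lemma 3.3.** *Fix a clustering of cost $\Gamma$ and $\lambda>0$. In expectation, at most $8\Gamma/\lambda$ followers have $a_p>\lambda$, and $O(\Gamma/\lambda)$ followers have priority above $\lambda$.*

**Lemma 3.4.** *With probability at least $1-\delta$, the cost of $\phi$ is $O(\delta^{-4})\,\mathrm{OPT}$.*

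The last lemma shows that the selection threshold is rarely tiny.

**Lemma 3.5.** *For every $\lambda>0$, $\mathbb P[|K_\lambda|\le k]=O\big((k\lambda/\mathrm{OPT})^{1/3}\big)$.*

**Resiliency guarantee.** We begin with a substitute for $\xi$-closeness. For $\lambda>0$, let $h_p=(\lambda\tau_p)^{1/z}$ and $h_{pq}=\max\{h_p,h_q\}$, and define
$$\eta_\lambda=\max_{p\ne q}\frac{|\mathrm{dist}'(p,q)-\mathrm{dist}(p,q)|}{\mathrm{dist}(p,q)+h_{pq}}.$$

**Lemma 3.6.** *For $0<\lambda\le\mathrm{OPT}$, we have $\mathbb E[\eta_\lambda^2]=O(\log(k\,\mathrm{OPT}/\lambda)/m)$.*

*Proof.* Let $r_p$ be the distance from $p$ to its nearest optimal center. The *anchor* $b_p$ is that center if $r_p\le h_p$, and is $p$ itself otherwise. Set $v_p=(p-b_p)/h_p$ and
$$Z=k+\sum_p\min\{1,(r_p/h_p)^{2z}\}.$$
There are at most $Z$ anchors, $\|v_p\|\le1$, and $\sum_p\|v_p\|^4\le Z$. Since $\mathbb E\min\{1,(x/\tau_p)^2\}\le2x$ for $x\geq0$, we have $\mathbb EZ\le k+2\,\mathrm{OPT}/\lambda$.

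Fix the arrival times, and let $T$ consist of the vectors $(p-q)/(\mathrm{dist}(p,q)+h_{pq})$. We have
$$p-q=(b_p-b_q)+h_pv_p-h_qv_q,\qquad \|b_p-b_q\|\le2(\mathrm{dist}(p,q)+h_{pq}).$$
Hence $w(T)\le4w(U)$, where $U$ consists of the $v_p$ and the at most $Z^2$ unit directions between anchors. For $0<\|v\|\le1$ and $t\ge2$,
$$\mathbb P[|\langle g,v\rangle|>t]\le2e^{-t^2/(2\|v\|^2)}\le2\|v\|^4e^{-t^2/2}.$$
Summing over $U$ gives at most $2(Z^2+Z)e^{-t^2/2}$, so $w(U)=O(\sqrt{\log Z})$. Fact 2.2 now gives $\mathbb E_G[\eta_\lambda^2]=O((\log Z)/m)$, and Jensen's inequality completes the proof. ∎

**Lemma 3.7.** *Suppose $\eta_\lambda\le1/16$. Then $K_{2x}\subseteq K'_x$ for all $x\ge\lambda$. Moreover, every non-root $p$ with $\max\{a_p,a'_p\}\ge4k^3\lambda$ satisfies $|\ln(s'_p/s_p)|\le40\eta_\lambda$.*

*Proof.* Let $\kappa=e^{4\eta_\lambda}$, so that $\kappa^2<2$. The definition of $\eta_\lambda$ gives
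$$\kappa^{-1}\le\frac{\max\{\mathrm{dist}'(p,q),h_{pq}\}}{\max\{\mathrm{dist}(p,q),h_{pq}\}}\le\kappa.\tag{1}$$
Minimizing over earlier $q$ shows that $\max\{a_p,\lambda\}$ and $\max\{a'_p,\lambda\}$ are within a factor $\kappa^z$. Thus $K_{\kappa^zx}\subseteq K'_x$ for $x\ge\lambda$. For $p$ as in the statement, it also follows that $a_p,a_p'\ge2k^3\lambda$ and that $D_p,D'_p$ are within a factor $\kappa$.

To compare $W_p$ and $W_p'$, it suffices to consider thresholds $x\ge a'_p$. Choose $q\in K_{\kappa^zx}\subseteq K'_x$ within distance $r=(W_p\kappa^zx\tau_p)^{1/z}$ of $p$. Clearly $h_p\le r$. If $q$ arrives after $p$, then also $h_q\le D_q\le\mathrm{dist}(p,q)\le r$. So $h_{pq}\le r$, and (1) gives $\mathrm{dist}'(p,q)\le\kappa r$. Hence $W'_p\le\kappa^{2z}W_p$.

Next suppose $v\in[\kappa^2,k]$ and $n_p(D_p/v)\ge kv$. Each counted ring belongs to a point $q$ with
$$h_{pq}^z\le(k+1)\lambda\tau_p<a_p\tau_p/k^2\le(D_p/v)^z.$$
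By (1), $\mathrm{dist}'(p,q)<\kappa D_p/v\le\kappa^2D'_p/v$. Therefore $V'_p\ge V_p/\kappa^2$.

Since (1) is symmetric, both comparisons also hold with the executions exchanged. The scores are thus within a factor $\kappa^{z+2z+4}\le\kappa^{10}$. ∎

Let $Q$ contain the non-root points that are among the $k+1$ highest priorities in either execution. Define
$$\Delta=\min\Big\{1,\ \max_{p\in Q}|\ln(s'_p/s_p)|\Big\}.$$

**Lemma 3.8.** $\mathbb E\Delta=O\big(\sqrt{(\log k)/m}\big)$.

*Proof.* For $j\ge0$, set $H=k^28^j$, $\theta=\mathrm{OPT}/H$, $\zeta=\mathrm{OPT}/H^3$ and $\lambda_j=\zeta/(4k^3)$. Let $\mathcal E_j$ be the event that

1. $|K_{2\theta}|>k$, and
2. in neither execution does a point of base score at most $\zeta$ have priority above $\theta$.

By Lemma 3.5, the first condition fails with probability $O(2^{-j})$. Lemma 3.3 gives $\mathbb E|K_x|\le k+8\,\mathrm{OPT}/x$. The same bound holds for $K'_x$, because $\mathbb E\,\mathrm{OPT}'\le\mathrm{OPT}$. Since $s_p\le ka_p$, the second condition fails in each execution with probability at most
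$$\frac{k^2}{\theta^2}\,\mathbb E\sum_p\min\{a_p,\zeta\}^2\le\frac{k^2}{\theta^2}\int_0^\zeta2x\Big(k+\frac{8\,\mathrm{OPT}}x\Big)dx\le\frac{17k^2}H.$$
So $\mathbb P[\neg\mathcal E_j]=O(2^{-j})$.

We claim that $\Delta\le40\eta_{\lambda_j}$ on $\mathcal E_j$. This is trivial if $\eta_{\lambda_j}>1/16$. Otherwise, Lemma 3.7 gives $|K'_\theta|>k$, so $\Lambda,\Lambda'>\theta$. Every $p\in Q$ then has base score above $\zeta$ in at least one execution, and Lemma 3.7 proves the claim.

Taking the first $j$ for which $\mathcal E_j$ holds, we get
$$\Delta\le40\eta_{\lambda_0}+40\sum_{j\ge1}\eta_{\lambda_j}\mathbf 1[\neg\mathcal E_{j-1}].$$
Lemma 3.6 gives $\mathbb E[\eta_{\lambda_j}^2]=O((j+\log k)/m)$. Applying Cauchy–Schwarz to each term proves the lemma. ∎

**(1) Resiliency of centers.** A few centers may serve most of the points, so we also need a bound for the center of a given point.

**Lemma 3.9.** *We have $\mathbb E|S\setminus S'|\le4k\,\mathbb E\Delta$. For every $p$, both $\mathbb P[\phi(p)\notin S']$ and $\mathbb P[\phi'(p)\notin S]$ are at most $4\,\mathbb E\Delta$.*

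*Proof.* Condition on $G$, all rings, all $X_c$, the set $S$, and $N_q$ for $q\notin S$. This fixes the scores, $\phi$, $\Lambda$, and $\widetilde\Lambda=\max_{q\notin S}s'_qN_q$.

The root lies in both $S$ and $S'$. For any other $c\in S$, the only condition on $N_c$ is $s_cN_c>\Lambda$. So $s_cN_c$ is distributed as $\max\{s_c,\Lambda\}N$, where $N$ is a fresh copy of $N_c$. If $c\notin S'$, then $s'_cN_c<\widetilde\Lambda$. This has conditional probability at most
$$\mathbb P[N<e^{t_c}]\le\min\{1,2\max\{t_c,0\}\},\qquad t_c=\ln(s_c/s'_c)+\ln(\widetilde\Lambda/\Lambda).$$

The point $q$ attaining $\widetilde\Lambda$ is among the top $k+1$ of the second execution, and $\widetilde\Lambda/\Lambda\le s'_q/s_q$. As $c,q\in Q$, the displayed bound is always at most $4\Delta$. Take $c=\phi(p)$, or sum over $c\in S$, and then take expectations. The bound for $\phi'(p)$ is symmetric. ∎

**(2) Resiliency of assignments.** Let $\psi(p)=\arg\min_{c\in S}X_c\,\mathrm{dist}'(p,c)^\beta$. This assignment uses the original centers and the projected distances.

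**Lemma 3.10.** $\mathbb P[\phi(p)\ne\psi(p)]\le3\beta/\sqrt m$.

*Proof.* We may assume $m\ge4\beta^2$. Fix $S$ and $G$, and assume $p\notin S$, since otherwise $\phi(p)=\psi(p)=p$. Let $\omega_c=\mathrm{dist}(p,c)^{-\beta}$ and $\omega'_c=\mathrm{dist}'(p,c)^{-\beta}$. Both rules choose $c$ with probability
$$\frac1{\sum_{b\in S}\max\{\omega_b/\omega_c,\ \omega'_b/\omega'_c\}}\ge\frac{\min\{\omega_c,\omega'_c\}}{\sum_{b\in S}\max\{\omega_b,\omega'_b\}}.$$
They therefore disagree with probability at most
$$\sum_{c\in S}|\omega_c-\omega'_c|\Big/\sum_{c\in S}\omega_c.\tag{2}$$

Since $S$ is independent of $G$, the expectation of (2) is $\mathbb E|Y-1|$, where $Y=(\chi_m^2/m)^{-\beta/2}$. Jensen's inequality gives $\mathbb EY\ge1$. Also,
$$\mathbb EY^2=\prod_{j=1}^\beta\frac m{m-2j}\le e^{3\beta^2/m}\le1+\frac{6\beta^2}m.$$
Hence $\mathbb E(Y-1)^2\le6\beta^2/m$, and the lemma follows. ∎

*Proof of Theorem 3.1.* Part (a) is Lemma 3.4, and (b) follows from Lemmas 3.8 and 3.9. For (c), suppose $\phi(p)\in S'$, $\phi'(p)\in S$ and $\phi(p)=\psi(p)$. Then both $\phi(p)$ and $\phi'(p)$ minimize $X_c\,\mathrm{dist}'(p,c)^\beta$ over $S\cap S'$, so they coincide. Lemmas 3.8–3.10 bound the probability that any of these three conditions fails. ∎

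**Corollary 3.11.** *In every metric space, TOPSCORES satisfies Theorem 3.1(a). On two $\xi$-close inputs, each point changes its center with probability $O(\xi\log k)$.*

*Proof.* Lemma 3.4 holds in every metric space. For the second claim, we may assume $\beta\xi\le1/16$. We have $\eta_\lambda\le\xi$ for every $\lambda$, so Lemma 3.7 with $\lambda$ small gives $\Delta\le40\xi$. Expression (2) is $O(\beta\xi)$. Lemmas 3.7 and 3.9 use no Euclidean structure, and we conclude as above. ∎

## 4. Hardness for Resilient Clustering under Projections

The lower bound allows a different algorithm on the projected data and asks no approximation guarantee of it.

**Theorem 4.1.** *For every $\alpha\ge1$ there are $k_\alpha$ and $c_\alpha>0$ such that the following holds for $z\in\{1,2\}$, $n>k\ge k_\alpha$ and $m\ge1$. Suppose that on every $n$-point Euclidean input, with probability at least $1/3$, algorithm $\mathcal A$ uses at most $n/4$ centers and has cost at most $\alpha\,\mathrm{OPT}_k$. Then for every algorithm $\mathcal B$ sharing its seed, some $n$-point set $P$ satisfies*
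$$\mathbb E[\mathrm{dis}(\mathcal A(P),\mathcal B(GP))]\ge c_\alpha\min\Big\{1,\frac{\log k}{\sqrt m}\Big\}.$$
*In particular, for $\gamma<c_\alpha$, being $\gamma$-resilient requires $m\ge c_\alpha^2\log^2k/\gamma^2$.*

### 4.1. Hardness Construction

Set $\varepsilon=1/(120\alpha)$, and let $L$ be the largest integer with $(3/\varepsilon^2)^L\le k$. Choose $k_\alpha$ so that $L\ge16$. Then $L=\Theta_\alpha(\log k)$.

Draw independent $u_1,\dots,u_n\sim N(0,I_L)$. With $e_1,\dots,e_n$ the standard basis of $\mathbb R^n$, the instance consists of the points
$$p_i=(u_i,\ \varepsilon\sqrt L\,e_i)\in\mathbb R^{L+n}.$$
It suffices to prove the bound on average over this instance. Call $i$ *served* if $\mathcal A$ assigns $p_i$ to some $p_j$ with $j\ne i$ and $\|u_i-u_j\|\le\sqrt L/5$.

### 4.2. Analysis

**Lemma 4.2.** *The expected number of served points is at least $n/16$.*

*Proof.* Take an $\varepsilon\sqrt L$-net, containing the origin, of the ball of radius $\sqrt L/\varepsilon$ in $\mathbb R^L$. It can be chosen with at most $(3/\varepsilon^2)^L\le k$ points. Outside the ball,
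$$\mathbb E\big[\|u_i\|^2\,\mathbf 1[\|u_i\|>\sqrt L/\varepsilon]\big]\le\varepsilon^2\,\mathbb E\|u_i\|^4/L\le3\varepsilon^2L.$$
So the expected squared distance from $p_i$ to the net is at most $5\varepsilon^2L$. By Markov's inequality, $\mathrm{OPT}\le4n(3\varepsilon\sqrt L)^z$ with probability at least $3/4$.

With probability at least $1/4$, this holds and $\mathcal A$ succeeds. At least $n/2$ points are then within distance $24\alpha\varepsilon\sqrt L=\sqrt L/5$ of their centers. At most $n/4$ of them are assigned to themselves. ∎

**Lemma 4.3.** *Let $u,g\sim N(0,I_L)$ be independent, with $L\ge16$, and let $0<\sigma\le1/\sqrt L$. Let $f:\mathbb R^L\to[n]$. Suppose there are sets $F_j\subseteq f^{-1}(j)$, each of Gaussian measure at most $e^{-L}$, with total measure $\omega$. Then every possibly randomized function $h$ satisfies*
$$\mathbb P[h(u+\sigma g)\ne f(u)]\ge(\omega-e^{-4})\,\sigma\sqrt L/12.$$

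*Proof.* Denote the error probability by $\mathrm{err}$. Let $u'$ be a conditionally independent copy of $u$ given $u+\sigma g$. Then $\mathbb P[f(u)\ne f(u')]\le2\,\mathrm{err}$. The vectors $u,u'$ are standard Gaussians with correlation $\cos\theta=1/(1+\sigma^2)$, where $\sigma\le\theta\le2\sigma$.

Let $\ell=\lceil4/(\theta\sqrt L)\rceil$, so that $4/\sqrt L\le\ell\theta\le6/\sqrt L<\pi/2$. For an independent standard Gaussian $\tilde u$, define $u^{(t)}=\cos(t\theta)u+\sin(t\theta)\tilde u$. Consecutive vectors have correlation $\cos\theta$, so
$$\mathbb P[f(u)\ne f(u^{(\ell)})]\le2\ell\cdot\mathrm{err}.$$

Set $\rho=\cos(\ell\theta)$ and $B_j=f^{-1}(j)$. Note that $\frac{1-\rho}{1+\rho}=\tan^2(\ell\theta/2)\ge4/L$. Fact 2.3 and Hölder's inequality give
$$\sum_j\mathbb P[u\in F_j,\ u^{(\ell)}\in B_j]\le e^{-L\frac{1-\rho}{1+\rho}}\sum_j\mu(F_j)^{\frac\rho{1+\rho}}\mu(B_j)^{\frac1{1+\rho}}\le e^{-4}.$$
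Hence $\omega-e^{-4}\le2\ell\cdot\mathrm{err}$. The lemma follows from $\ell\le6/(\sigma\sqrt L)$. ∎

*Proof of Theorem 4.1.* We may assume $m\ge L^2$, since $\mathcal B$ can simulate a smaller projection by discarding coordinates and rescaling. Let $G_0$ consist of the first $L$ columns of $G$. The standard bound $\mathbb E\|G_0\|\le1+\sqrt{L/m}$ gives $\mathbb P[\|G_0\|\le4]\ge1/2$.

Fix $i$. Condition on the seed, on all $u_j$ with $j\ne i$, and on all columns of $G$ except the one for $e_i$. The center that $\mathcal A$ gives to $i$ is then a function $f(u_i)$. Set $F_i=\emptyset$, and for $j\ne i$ set
$$F_j=\{u:f(u)=j,\ \|u-u_j\|\le\sqrt L/5\}.$$
Bounding the Gaussian density by its maximum gives $\mu(F_j)\le(e/25)^{L/2}\le e^{-L}$. The total measure $\omega_i$ of these sets is the conditional probability that $i$ is served. It does not depend on $G$.

The only part of $\mathcal B$'s input that remains random is
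$$Gp_i=G_0u_i+\varepsilon\sqrt{L/m}\;g_i,\qquad g_i\sim N(0,I_m).$$
Let $\sigma=\frac\varepsilon4\sqrt{L/m}\le1/\sqrt L$. If $\|G_0\|\le4$, then $\varepsilon^2(L/m)I_m-\sigma^2G_0G_0^{\mathsf T}$ is positive semidefinite. So $Gp_i$ can be simulated from $u_i+\sigma g$, by applying $G_0$ and adding independent Gaussian noise with this covariance.

Lemma 4.3 therefore applies whenever $\|G_0\|\le4$. Averaging over the conditioning and over $i$, and using Lemma 4.2, we obtain
$$\mathbb E[\mathrm{dis}(\mathcal A(P),\mathcal B(GP))]\ge\frac12\Big(\frac1{16}-e^{-4}\Big)\frac{\varepsilon L}{48\sqrt m}.\qquad∎$$

**Remark 4.4.** The bound also holds for algorithms that return only partitions, succeed with probability $1/2$, and are compared under the best matching of clusters. To see this, make the first member of each cluster in a shared random order its center, as in min-wise hashing (Broder, 1997). With probability at least $2/3$, the cost grows by a factor of at most $12$. Matched clusters $C,C'$ get different centers with probability $|C\triangle C'|/|C\cup C'|$, so the expected disagreement at most triples. Now apply Theorem 4.1 with $12\alpha$.

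## Impact Statement

This work is theoretical. It quantifies how much compression is compatible with reproducible clustering decisions.

## A. Missing Proofs of Section 3

**Proof of Lemma 3.2.** Let $p_0=p$, and let $p_{j+1}$ be the parent of $p_j$. Put $\tau_{p_j}=0$ once the chain has passed the root. The root lies in every $K_\lambda$, and a step from a point $p_j\notin K_\lambda$ has length at most $(\lambda\tau_{p_j})^{1/z}$. Thus
$$W_p^{1/z}\le\sum_{j\ge0}(\tau_{p_j}/\tau_p)^{1/z}.$$

Given $\mathcal F_p$, the point $p_1$ is determined, and the earlier arrival times are independent exponentials conditioned to lie below $\tau_p$. Their density is decreasing, so their mean is at most $\tau_p/2$. Revealing $\tau_{p_1}$ and the set of points earlier than $p_1$ reproduces the same situation. By induction,
$$\mathbb E[(\tau_{p_j}/\tau_p)^2\mid\mathcal F_p]\le\mathbb E[\tau_{p_j}/\tau_p\mid\mathcal F_p]\le2^{-j}.$$
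Minkowski's inequality gives $\mathbb E[W_p^2\mid\mathcal F_p]^{1/(2z)}\le\sum_j2^{-j/(2z)}=O(1)$. ∎

**Proof of Lemma 3.3.** Let $r_p$ be the distance from $p$ to its cluster's center. Call $p$ *far* if $(2r_p)^z>\lambda\tau_p$. The expected number of far points is at most $4\Gamma/\lambda$.

Let $p$ be a follower with $a_p>\lambda$, and let $q$ minimize $r_q$ among the earlier points of its cluster. Then $D_p\le2\max\{r_p,r_q\}$. If $r_p\ge r_q$, then $p$ is far. Otherwise $q$ is far, and $p$ is the first point of the cluster to arrive with $r_p<r_q$. Each far point is thus charged at most twice, which proves the first claim.

For the second claim, fix $p$ and list all points by distance from $p$, starting with $p$ and breaking ties by identifier. Suppose $b$ points precede $q$ in this list. The event that $p$ is a follower with parent $q$ and arrival time $t$ has density
$$g(t)=e^{-bt}(1-e^{-t})\,\chi(t).$$
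Here $\chi(t)=1$ if $q$ is in the cluster of $p$. Otherwise $\chi(t)=1-e^{-\ell t}$, where $\ell$ counts the points of that cluster listed after $q$. In both cases,
$$e^{bt/2}g(t)\le4g(t/2).\tag{3}$$

Conditioned on this event, $n_p(D_p)$ is Poisson with mean at most $kbt$, and $V_p\le\max\{1,n_p(D_p)/k\}$. Let $Y_p=V_p^2W_pN_p\geq1$. Since $V_p$ is determined by $\mathcal F_p$, Lemma 3.2 bounds the conditional mean of $Y_p^{3/2}$ by $O((1+bt)^3)=O(e^{bt/2})$. Integrate (3) over $t<\mathrm{dist}(p,q)^z/\lambda$, sum over $p$ and $q$, and apply the first claim. This gives, for every $\lambda>0$,
$$\mathbb E\sum_{\text{followers }p}Y_p^{3/2}\,\mathbf 1[a_p>\lambda]=O(\Gamma/\lambda).$$

If $p$ has priority above $\lambda$, then $Y_p\ge2^j$ and $a_p>\lambda/2^{j+1}$ for some $j\ge0$. The expected number of such followers is therefore at most $\sum_j2^{-3j/2}\,O(2^j\Gamma/\lambda)=O(\Gamma/\lambda)$. ∎

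**Proof of Lemma 3.4.** Define
$$\lambda^*=\min_{1\le j\le k}\frac{\mathrm{OPT}_j}{k+1-j},\qquad\nu=\frac{\mathrm{OPT}}{\lambda^*}\ge1.$$
Let $j$ attain the minimum. If $\Lambda>t\lambda^*$, then at least $k+1-j$ followers of an optimal $j$-clustering have priority above $t\lambda^*$. Lemma 3.3 and Markov's inequality give
$$\mathbb P[\Lambda>t\lambda^*]=O(1/t).\tag{4}$$

*Few clusters have a nearby outside point.* Let $O_1,\dots,O_k$ be the optimal clusters, with centers $c_i$ and sizes $n_1\ge\dots\ge n_k\ge1$. Set $\rho_i=(\lambda^*/(64n_i))^{1/z}$. Call $i$ *exposed* if a point outside $O_i$ lies within distance $\rho_i$ of $c_i$. We show that at most $16\nu$ indices are exposed.

Call $i$ *crowded* if $\mathrm{dist}(c_i,c_j)\le4\rho_i$ for some $j<i$, and point $i$ to one such $j$. The pointers form a forest, which we two-color. Choose a color containing at least half of the crowded indices, say $h$ of them. Close these $h$ centers and move their clusters along the pointers. This gives
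$$h\lambda^*\le\mathrm{OPT}_{k-h}\le2\,\mathrm{OPT}+h\lambda^*/2.$$
So $h\le4\nu$, and at most $8\nu$ indices are crowded.

Suppose $i$ is exposed by a point of $O_j$ and is not crowded. Then $\mathrm{dist}(c_i,c_j)\le2\rho_i$, so $j>i$ and $j$ is crowded. Two uncrowded indices $i<i'$ cannot share the same $j$, as that would give $\mathrm{dist}(c_i,c_{i'})\le4\rho_{i'}$. This proves the bound of $16\nu$.

*The cost of missing a leader.* Let $f_i$ be the leader of $O_i$, and put
$$x_i=n_i\tau_{f_i},\qquad y_i=1+x_i,\qquad w_i=W_{f_i},\qquad\Gamma_i=\sum_{q\in O_i}\mathrm{dist}(q,f_i)^z.$$
The leader is uniform in $O_i$ and independent of $x_i\sim\mathrm{Exp}(1)$. In particular, $\mathbb E\sum_i\Gamma_i\le4\,\mathrm{OPT}$. Since $K_\Lambda\subseteq S$, the definition of $W$ gives
$$\mathrm{cost}(P,S)\le2\sum_i\Gamma_i+2\Lambda\sum_{i:f_i\notin S}x_iw_i.\tag{5}$$

Let $H_i$ consist of the $\lceil n_i/2\rceil$ points of $O_i$ nearest to $f_i$. Let $R_i$ count their rings during $(\tau_{f_i},(k+1)\tau_{f_i}]$. Call $i$ *bad* if any of the following holds:

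1. $i$ is exposed;
2. $\Gamma_i>\lambda^*/(2^{10}y_i^2)$;
3. $x_i\ge4$ and $R_i<kx_i/4$;
4. $y_i^2w_i>k$.

We claim that $B=\sum_{i\text{ bad}}x_iw_i$ has mean $O(\nu)$. The event $f_i=p$ belongs to $\mathcal F_p$, and on this event $\mathcal F_p$ determines $x_i$, $\Gamma_i$ and $R_i$. So Lemma 3.2 applies to $w_i$ conditionally on these quantities. The four conditions contribute as follows:

1. There are at most $16\nu$ exposed indices, contributing $O(\nu)$.
2. The contribution is at most $2^{10}\sum_i\mathbb E[y_i^3w_i\Gamma_i]/\lambda^*=O(\nu)$.
3. Given $f_i$ and $x_i\ge4$, the count $R_i$ is Poisson with mean at least $kx_i/2$. By Chebyshev's inequality the condition has probability at most $2/k$, so the contribution is $O(1)$.
4. The contribution is at most $\sum_i\mathbb E[y_i^3w_i^2]/k=O(1)$.

*The remaining leaders have high scores.* Suppose $i$ is not bad and $f=f_i\notin S$. Since $c_i$ is an optimal center for $O_i$, the triangle inequality gives $\mathrm{dist}(f,c_i)^z\le4\Gamma_i/n_i$. Each $q\in H_i$ has $\mathrm{dist}(f,q)^z\le2\Gamma_i/n_i$. As condition 2 fails, all these distances are at most $\rho_i/(2y_i)$.

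Every point earlier than $f$ lies outside $O_i$, and $i$ is not exposed. Hence $D_f>\rho_i/2$, and $a_f\ge\lambda^*/(256x_i)$. Also, every point of $H_i$ is at distance less than $D_f/y_i$ from $f$. As conditions 3 and 4 fail, $V_f\ge\max\{1,x_i/4\}\ge y_i/5$ and $\min\{k,V_f^2W_f\}\ge y_i^2w_i/25$. Therefore
$$\Lambda\ge s_f\ge\lambda^*y_iw_i/6400.$$
This implies both $x_iw_i\le6400\Lambda/\lambda^*$ and $\Lambda\ge\lambda^*/6400$.

The number of unselected leaders equals the number of selected followers. So the number of indices $i$ as above is at most $M$, the number of followers with priority above $\lambda^*/6400$. Lemma 3.3 gives $\mathbb EM=O(\nu)$, and (5) becomes
$$\mathrm{cost}(P,S)\le2\sum_i\Gamma_i+2\Lambda B+O(\Lambda^2M/\lambda^*).$$
By (4) and Markov's inequality, this is $O(\delta^{-3})\,\mathrm{OPT}$ with probability at least $1-\delta/2$.

*The assignment.* Fix $S$ and a point $p$ with $r=\mathrm{dist}(p,S)>0$. Step 4 chooses $c$ with probability at most $(r/\mathrm{dist}(p,c))^\beta$. Treating centers within distance $2r$ separately, and using $\beta\ge z$, we get
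$$\mathbb E[\mathrm{dist}(p,\phi(p))^z\mid S]\le(2r)^z(1+k2^{-\beta})\le6r^z.$$
One more application of Markov's inequality completes the proof. ∎

**Proof of Lemma 3.5.** Define
$$\sigma_p=\min_{q\in P}\max\{\tau_q,\ \mathrm{dist}(p,q)^z/\lambda\},\qquad\Sigma=\sum_p\sigma_p,\qquad\theta=\mathbb P[|K_\lambda|\le k].$$
We prove three inequalities.

First, let $q$ attain the minimum in $\sigma_p$, with ties broken by identifier. Then $\mathrm{dist}(p,K_\lambda)^z\le4\lambda\sigma_pW_q$. Whether a given $q$ is this minimizer is determined by $\mathcal F_q$, because its comparison with an earlier point depends only on that point's distance from $p$. On this event, $\mathcal F_q$ also determines $\sigma_p$. Lemma 3.2 yields
$$\theta\,\mathrm{OPT}\le\mathbb E\,\mathrm{cost}(P,K_\lambda)=O(\lambda\,\mathbb E\Sigma).\tag{6}$$

Second, $\sigma_p\le\tau_p$ is a stopping time, and almost surely $p\in K_\lambda$ exactly when $\sigma_p=\tau_p$. Stop each martingale $\mathbf 1[\tau_p\le t]-\min\{t,\tau_p\}$ at $\sigma_p$ and sum over $p$. This shows that
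$$|\{p\in K_\lambda:\tau_p\le t\}|-\sum_p\min\{t,\sigma_p\}$$
is a martingale. It is dominated by the integrable variable $n+\sum_p\tau_p$. Stopping it at the $(k+1)$-st arrival in $K_\lambda$, if there is one, gives
$$\mathbb E\big[\Sigma\cdot\mathbf 1[|K_\lambda|\le k]\big]\le k+1.\tag{7}$$

Third, $\mathbb P[\sigma_p>t]=e^{-tb(t)}$, where $b(t)$ counts the points within distance $(\lambda t)^{1/z}$ of $p$. Since $b$ is nondecreasing, $\mathbb E\sigma_p\le t+1/b(t)$. Taking $t=x\,\mathbb E\sigma_p$ gives $\mathbb P[\sigma_p\le x\,\mathbb E\sigma_p]\le2x$ for $x\le1/2$, and this is trivial for larger $x$. If $\Sigma\le x\,\mathbb E\Sigma$, then the points with $\sigma_p\le2x\,\mathbb E\sigma_p$ carry at least half of the total weight $\sum_p\mathbb E\sigma_p$. Markov's inequality gives
$$\mathbb P[\Sigma\le x\,\mathbb E\Sigma]\le8x.\tag{8}$$

By (8), with probability at least $\theta/2$ we have both $|K_\lambda|\le k$ and $\Sigma>\theta\,\mathbb E\Sigma/16$. So (7) gives $\theta^2\,\mathbb E\Sigma\le32(k+1)$. Together with (6), this yields $\theta^3=O(k\lambda/\mathrm{OPT})$. ∎
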